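# Exact Recovery of User Rankings from Comparisons: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users ranks $n$ items according to one of $r$ unknown random permutations, and we observe $s$ uniformly sampled pairwise comparisons. We determine the best achievable probability of recovering every user's ranking, up to an additive $o(1)$, for every $s$. When there are at least polylogarithmically many users per permutation, the resulting threshold is $\max\{2m\log(mr),\ r\binom n2\log(rn)\}$. This sharpens and corrects the main theorem of Mitliagkas, Gopalan, Caramanis and Vishwanath. The optimal probability is attained in polynomial time over a wide range of parameters, including all $r\le n^{2/3-\epsilon}$. We also find the sharp threshold for active sampling.**

## I. Introduction

A recommender system usually sees only a few comparisons from each user. It can still hope to learn complete rankings if many users share the same one. Mitliagkas, Gopalan, Caramanis and Vishwanath [1] modeled this by letting $m$ users draw their rankings of $n$ items from a pool of $r$ random permutations. Write $N=\binom n2$. For $r=\Theta(m^\gamma)$, their main theorem states that

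$$\max\{(12/\gamma)\,m\log r,\ 2rN\log n\}\tag{1}$$

random comparisons suffice. Their converse states that $\max\{(m-r)\log r,\ rN\log n\}$ are necessary. Besides the gap between these bounds, there is a difficulty with the first one.

**Motivating Example:** The algorithm of [1] merges users 1 and 2 unless they disagree on a pair that both have compared. The expected number of pairs compared by both is at most $(s/m)^2/N$. The algorithm therefore succeeds with probability at most

$$(s/m)^2/N+1/r+1/n!.\tag{2}$$

For $m=n^2$, $r=\sqrt n$ and the budget (1), this tends to zero. (The proof of Lemma 7 in [1] omits a factor $1/N$ from the probability that a sample hits a given set.) To work with logarithmically many comparisons per user, one must group users who have no comparison in common.

Later work on mixtures of rankings addresses other regimes. For Bradley–Terry mixtures, Wu et al. [2] cluster most users from $r^2\max\{m,n\}$ comparisons, up to logarithmic factors. Oh and Shah [3] estimate the mixture parameters by tensor methods. Shah and Song [4] cluster exactly from polynomially many comparisons per user. Mao and Wu [5] demix permutations from chosen groups of comparisons or from full noisy rankings. The closest sharp thresholds we know of concern binary rating matrices [6], [7]. They too are the maximum of a clustering term and a learning term. However, they treat a fixed number of clusters, and their efficient algorithms start from a social graph.

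In this work we find the asymptotically optimal success probability in the model of [1], with a growing number of clusters and no side information. The main step is to show that, among all $n!$ permutations, only those near the pool agree with about a $1/r$ fraction of the users. The pool can therefore be located before any user has been clustered.

Several ingredients are borrowed. The role of adjacent pairs comes from [1], and net-win vectors come from [2]. Refining a coarse estimate user by user is standard in community detection [8]. Our polynomial-time search uses the method of moments [9], tensor lifting [10] and Gaussian contractions [11].

**Organization:** Section II gives the model. Section III states the algorithms and results, and Section IV proves them.

**Notation:** Logarithms are natural unless a base is shown. For $\pi\in\mathcal S_n$, $\pi(a)$ is the rank of item $a$, and $\mathbf p_\pi\in\{\pm1\}^N$ lists its pairwise orderings. We write $d(\pi,\sigma)$ for the fraction of pairs on which $\pi$ and $\sigma$ disagree. Unmarked norms are Euclidean or spectral. Limits are taken as $n\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$.

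## II. Recovering Users' Rankings: Setup

**Model for the Rankings:** The pool $\rho_1,\dots,\rho_r$ is i.i.d. uniform on $\mathcal S_n$. Independently, the labels $z_1,\dots,z_m$ are i.i.d. uniform on $[r]$. User $u$ has ranking $\pi_u=\rho_{z_u}$, and $U_j$ is the number of users with label $j$.

A sample consists of a user, a pair of items, and that user's ordering of the pair. Under *random sampling*, $s$ (user, pair) combinations are drawn uniformly with replacement. Under *active sampling*, the algorithm chooses them adaptively. The algorithm knows $(n,m,r)$, and $P_{\rm succ}$ is the probability that it outputs the entire profile $(\pi_1,\dots,\pi_m)$.

**Assumption:** Throughout, $r\ge2$ and $L\triangleq\log(mnr)=n^{o(1)}$.

For a permutation $\rho$, let $b_\rho(a)=n+1-2\rho(a)$ be the wins minus the losses of item $a$. Its norm is $\beta=\sqrt{n(n^2-1)/3}$. Put $\theta_j=b_{\rho_j}/\beta$. A sample in which $a$ precedes $a'$ has *score vector* $x=(N/\beta)(e_a-e_{a'})$. For a random sample from a user with label $j$, direct calculation gives

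$$\mathbb Ex=\theta_j,\quad \mathbb Exx^\top\preceq\tfrac32I,\quad \|x\|_\infty\le\sqrt n,\quad \|x\|_1\le2\sqrt n,\quad \|\theta_j\|_\infty\le\sqrt{3/n}.\tag{3}$$

## III. Algorithms, Main Results and Implications

### A. Recovery from Random Samples

The answer is expressed through

$$A=\frac{m(r-1)}2\,e^{-s/(2m)},\qquad B=\frac n2\sum_{j:\,U_j>0}e^{-sU_j/(mN)},\qquad F(s)=e^{-A}\,\mathbb Ee^{-B}.$$

Near the threshold, about $2A$ users are consistent with a second pool member, and about $2B$ adjacent pairs are never compared within their cluster. Each such event leaves a two-way ambiguity. Our results show that these ambiguities account for the whole probability of failure.

---

**Algorithm 1**

*Stage 0.* Draw $S\sim\mathrm{Poi}(s-s^{2/3})$ and keep the first $\min\{S,s\}$ samples. Set $\lambda=(s-s^{2/3})/m$.

*Stage 1: Clustering, dense case ($\lambda\ge3\sqrt nL^2$).* Let $\bar x_u$ be the average score vector of the first $k_0=\lceil\sqrt nL^2\rceil$ samples of user $u$. Join $u\ne v$ if $\langle\bar x_u,\bar x_v\rangle>1/2$. The clusters are the connected components.

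*Stage 1: Clustering, sparse case (otherwise).* Split the users into two fixed halves. Call a user *usable* if she has at least $2\lambda/3$ samples, and let $k=\lceil\log(mr)\rceil$. Run steps 1–3 separately on each half, writing $M$ for its number of usable users.

1. Form a list $\mathcal C$ of candidate permutations. By default, $\mathcal C=\mathcal S_n$.
2. For $\sigma\in\mathcal C$, let $\hat f(\sigma)$ be $r/M$ times the number of usable users whose first $k$ samples all agree with $\sigma$.
3. Repeat $r$ times: select a remaining candidate with largest $\hat f$, and delete all candidates within distance $1/4$ of it.
4. Pair each selection from the first half with the nearest selection from the second. Each pair names a cluster.
5. Assign each user to the selection *from the other half* that contradicts the fewest of her samples. Break ties independently and uniformly.

*Stage 2: Sorting.* For each cluster, use topological sorting to output the lexicographically first list of the items that is consistent with the cluster's samples.

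If any step cannot be carried out, declare failure.

---

**Theorem 1** (Random Sampling, Algorithm 1). *Uniformly in $s$, Algorithm 1 has $P_{\rm succ}\ge F(s)-o(1)$.*

*Proof sketch:* Uniformly over $\mathcal S_n$, the popularity $\hat f(\sigma)$ is essentially a function of the distance from $\sigma$ to the pool. Step 3 thus locates the pool accurately enough that step 5 does as well as a classifier that knows it. A correlation inequality then combines the two stages. See Section IV-A.

The only expensive part of Algorithm 1 is the default list. The following routine replaces it, using the usable users of one half. It has a parameter $\epsilon\in(0,1]$.

---

**Algorithm 2**

1. Let $\alpha=\epsilon/10$, and let $q$ be the least positive integer with $r\le n^{q-\alpha}$. Split the items into fixed blocks $I_1,\dots,I_q$ whose sizes differ by at most one.
2. From $q$ samples of one user, with score vectors $x_1,\dots,x_q$, form the *word* $\xi=\bigotimes_{i}(\sqrt q\,x_i|_{I_i})$. Using disjoint samples, form $\lfloor\lambda/(10q)\rfloor$ groups $(\xi_1,\dots,\xi_5)$ of five words from each usable user. Let $T$ be the total number of groups.
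3. Let the columns of $Q$ be the top $r$ left singular vectors of $\hat\Sigma=\frac rT\sum\xi_1\xi_2^\top$. Put $\hat{\mathcal T}=\frac rT\sum Q^\top\xi_3\otimes Q^\top\xi_4\otimes Q^\top\xi_5$. Both sums run over the groups.
4. Repeat $r^2n$ times:
   - Draw $g\sim\mathcal N(0,I_r)$. Let $v$ be a top unit eigenvector of the symmetric part of $\hat{\mathcal T}(g,\cdot,\cdot)$.
   - For each $i\le q$, reshape $Qv$ as a matrix with rows indexed by $I_i$, and let $y_i$ be its top left singular vector.
   - For each of the $2^q$ sign choices, add to $\mathcal C$ the ranking that sorts $q^{-1/2}(\pm y_1,\dots,\pm y_q)$ in decreasing order.

---

**Theorem 2** (Random Sampling, Polynomial Time). *Fix $\epsilon\in(0,1]$ and $C>0$. The guarantee of Theorem 1 is attained in time polynomial in $s,m,n,r$ in each of these cases:*

*(a) $s\ge4m\sqrt nL^2$;*

*(b) $r\le n^C$ and $s\ge r^{4+\epsilon}$, with Algorithm 2 supplying the candidates.*

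*Proof sketch:* In (a) the dense case applies. In (b), the mean words of the $r$ clusters are nearly orthonormal, even when $r>n$, and random contractions of $\hat{\mathcal T}$ isolate each of them. Spurious candidates do no harm, because $\hat f$ is controlled on all of $\mathcal S_n$. See Section IV-B.

**Theorem 3** (Random Sampling, Converse). *Uniformly in $s$, every algorithm has $P_{\rm succ}\le F(s)+o(1)$.*

*Proof sketch:* The two kinds of ambiguity are governed by disjoint sets of samples. They can be resolved in any combination, and all the resulting profiles have equal posterior probability. See Section IV-C.

**Corollary 1** (Sharp Threshold). *If $m\ge rL^4$, the optimal success probability is*

$$\exp\Big\{-\frac{m(r-1)}2e^{-s/(2m)}-\frac{rn}2e^{-s/(rN)}\Big\}+o(1).$$

*For each fixed $\epsilon>0$, it tends to $1$ when $s\ge(1+\epsilon)s^*$ and to $0$ when $s\le(1-\epsilon)s^*$, where*

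$$s^*=\max\{2m\log(mr),\ rN\log(rn)\}.$$

**Implications of Theorems 1–3:**

- For $r=\Theta(m^\gamma)$ with $\gamma<1$, the first term of (1) drops from $12m\log m$ to $(2+2\gamma)m\log m$, and this constant is optimal.
- The second term of $s^*$ is smaller than that of (1) when $r<n$. For larger pools, (1) can be insufficient for every algorithm. For example, $r=n^2$ and $m=n^3$ give $s^*=3rN\log n$.
- Theorem 2 applies to all $s\ge s^*/2$ if, for some fixed $c>0$, we have $r\le n^{2/3-c}$, or $m/r\le n^{3/2-c}$, or $r\le\min\{m^{1/4-c},n^C\}$.
- By (2), the algorithm of [1] can succeed w.h.p. only when $s=\Omega(mn)$. Case (a) of Theorem 2 contains that whole range.

### B. Recovery from Active Samples

For active sampling, [1] gives the order $m\log r+rn\log n$. A small change to its method yields the leading constants.

---

**Algorithm 3**

1. Fix $\lceil3L\rceil$ disjoint pairs. A user's answers on them form her *fingerprint*.
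2. Query the full fingerprints of the first $\lceil rL\rceil$ users.
3. Query each other user on these pairs, in order, until only one of the observed fingerprints is compatible with her answers.
4. For each fingerprint, learn one user's ranking by merge sort and assign it to all matching users.

---

**Theorem 4** (Active Sampling, Sharp Threshold). *Let $m\ge2rL$ and $s_{\rm act}=m\log_2r+rn\log_2n$. For any $\omega_n\to\infty$, Algorithm 3 w.h.p. succeeds within $s_{\rm act}+\omega_n\cdot(m+rn)$ queries. For an absolute constant $C$, every algorithm making at most $s_{\rm act}-Crn$ queries has $P_{\rm succ}\to0$.*

Thus $s_{\rm act}$ is a sharp threshold whenever $r\to\infty$.

## IV. Proofs of Main Results

We use the matrix Bernstein inequality [12, Theorem 1.6] in the following form, which includes scalars. Let $Z_i$ be independent matrices with dimensions $e^{O(L)}$ and $\|Z_i\|\le R$. Suppose that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then, with probability at least $1-e^{-10L}$,

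$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|=O(\sqrt{vL}+RL).\tag{4}$$

If $Z_i\succeq0$, we may take $v=R\|\sum\mathbb EZ_i\|$, which gives

$$\Big\|\sum Z_i\Big\|=O\Big(\Big\|\sum\mathbb EZ_i\Big\|+RL\Big).\tag{5}$$

For unbounded $Z_i\succeq0$, truncation shows that (5) still holds on the event $\max\|Z_i\|\le R$, outside a set of probability $e^{-10L}$. Note also that $L^{O(1)}n^{-\Omega(1)}=n^{-\Omega(1)}$.

### A. Proof of Theorem 1

We first reduce to Poisson sampling and record some properties of the pool. We then analyze sorting (Lemma 3), dense clustering (Lemma 4) and sparse clustering (Lemmas 5–7).

In the *Poisson model*, the number of samples is $\mathrm{Poi}(s)$. Each (user, pair) combination is then sampled an independent $\mathrm{Poi}(\lambda/N)$ number of times, where $\lambda=s/m$.

**Lemma 1.** *It suffices to prove Theorems 1–3 in the Poisson model, with Stage 0 omitted.*

*Proof:* For $s\le N$ we have $B\ge n/(2e)$, so $F(s)=o(1)$. Since the optimal success probability is monotone in $s$, we may assume $s\ge N$.

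Write $G=A+B=\sum_ic_ie^{-y_i}$, where each $y_i$ is proportional to $s$ and $\sum c_i\le e^L$. Separating the terms with $y_i>L$ gives $\sum c_iy_ie^{-y_i}\le L(G+1)$. Since $(G+1)e^{-G}\le1$, we get $|dF/d\log s|\le L$. Hence $F(s\pm s^{2/3})=F(s)+o(1)$.

Finally, w.h.p. a $\mathrm{Poi}(s-s^{2/3})$ variable is at most $s$, and a $\mathrm{Poi}(s+s^{2/3})$ variable is at least $s$. The first fact transfers achievability and the second transfers the converse. ∎

From now on, random sampling means the Poisson model. To prove uniform statements, we consider an arbitrary sequence $s=s(n)$ and pass to subsequences as needed.

**Lemma 2** (Separation). *Let $\eta=n^{-1/3}$ and fix $I\subseteq[n]$. W.h.p., for all $j\ne l$, each of*

$$d(\rho_j,\rho_l)-\tfrac12,\qquad\langle\theta_j|_I,\theta_l|_I\rangle,\qquad\|\theta_j|_I\|^2-|I|/n$$

*has absolute value at most $\eta$.*

*Proof:* Fix $\rho_l$, and generate $\rho_j$ by sorting $n$ independent uniform numbers. All three quantities have mean zero. Changing one number alters at most $n-1$ pairwise orderings and moves $\theta_j$ by $O(n^{-1/2})$ in $\ell_1$. By (3), each quantity changes by $O(1/n)$. McDiarmid's inequality bounds each failure probability by $2e^{-\Omega(n^{1/3})}$, and a union bound finishes the proof. ∎

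We call the pool *separated* if these bounds hold with $I=[n]$.

Let $H_j$ be the set of $n-1$ pairs that are adjacent in $\rho_j$. A *gap* of a nonempty cluster $j$ is a pair in $H_j$ that no user with label $j$ has compared. Let $Y$ be the maximum number of disjoint gaps of a cluster, summed over the nonempty clusters. Let $\mathcal G$ be the event that Stage 2 succeeds when run on the true clusters.

**Lemma 3** (Sorting). *Uniformly in $\rho$ and $z$,*

$$\mathbb P(\mathcal G\mid z)\ge e^{-B}-o(1),\qquad\mathbb E[2^{-Y}\mid\rho,z]\le e^{-B}+o(1).$$

*Proof:* Given $(\rho,z)$, cluster $j$ misses each pair independently with probability $p_j=e^{-\lambda U_j/N}$. Let $Y_0$ be the total number of gaps. Sums and products below run over nonempty clusters, so $\sum p_j=2B/n$.

Suppose $B>\log n$. The first claim is then trivial. Since $Y\ge Y_0/2$, the expectation in the second is at most $\prod_j(1-(1-2^{-1/2})p_j)^{n-1}\le e^{-B/2}=o(1)$.

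Suppose $B\le\log n$. Except with probability $O(n\sum p_j^2)=o(1)$, no gap at positions $(i,i+1)$ has another missed pair within positions $i-2,\dots,i+3$. In that case each ranking splits into consecutive blocks, each a gap or a single item, and all pairs between successive blocks are observed. The consistent rankings are then exactly those obtained by reversing some gaps. So $Y=Y_0$, and there are $2^{Y_0}$ consistent choices in total. Moreover,

$$\mathbb E[2^{-Y_0}\mid\rho,z]=\prod_j(1-p_j/2)^{n-1}=e^{-B}+o(1).$$

Given $z$ and the samples, the true rankings are uniform among the consistent choices. Both claims follow. ∎

**Lemma 4** (Dense clustering). *If $\lambda\ge3\sqrt nL^2$, Stage 1 finds the true clusters w.h.p.*

*Proof:* W.h.p. every user has at least $k_0$ samples. Condition on such sample counts, on $z$, and on a separated pool.

An item occurs on average $2k_0/n\le1$ times among $k_0$ samples. By (5), w.h.p. every item occurs $O(L)$ times for every user. Then (3) gives

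$$\|\bar x_v\|_\infty=O(1/L),\qquad\|\bar x_v\|^2\le\|\bar x_v\|_\infty\|\bar x_v\|_1=O(\sqrt n/L).$$

For $u\ne v$, write

$$\langle\bar x_u,\bar x_v\rangle-\langle\theta_{z_u},\theta_{z_v}\rangle=\langle\bar x_u-\theta_{z_u},\bar x_v\rangle+\langle\theta_{z_u},\bar x_v-\theta_{z_v}\rangle.$$

Given $\bar x_v$, inequality (4) applies to the first term with variance and range both $O(L^{-3})$, so this term is $O(1/L)$. The second term is a centered average of $k_0$ variables of size $O(1)$, so it is $O(\sqrt{L/k_0})$. By a union bound and separation, w.h.p. $\langle\bar x_u,\bar x_v\rangle=\mathbb 1\{z_u=z_v\}+o(1)$ for all $u\ne v$. ∎

**Lemma 5.** *If $\lambda\le3\sqrt nL^2$ and $\mathbb Ee^{-B}$ is bounded away from zero, then $s\ge rN$ and $m/r\ge n^{1.4}$ for large $n$.*

*Proof:* If $s<rN$, then $\mathbb E[\lambda U_{z_1}/N]\le\lambda(1+m/r)/N\le2$. By Markov's inequality, w.h.p. $\lambda U_{z_1}/N\le\frac12\log n$, and hence $B\ge\sqrt n/2$. This contradicts the hypothesis. So $s\ge rN$, and $m/r\ge N/\lambda\ge n^{1.4}$. ∎

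Theorem 1 is trivial when $F(s)\to0$. In the sparse case we may therefore assume

$$A=O(1),\qquad\lambda\ge2\log(mr)-O(1),\qquad s\ge rN,\qquad m/r\ge n^{1.4}.\tag{6}$$

Then $k\le2\lambda/3$ for large $n$, and w.h.p. each half has $M\ge m/3$ usable users.

**Lemma 6** (Locating the pool). *Assume (6). Suppose that w.h.p. $\mathcal C$ contains a permutation within distance $n^{-\Omega(1)}$ of each $\rho_j$, where $\mathcal C$ may depend on the samples. Then w.h.p. the selections in step 3 can be indexed as $\tilde\rho_1,\dots,\tilde\rho_r$ with $\max_jd(\tilde\rho_j,\rho_j)\le n^{-\Omega(1)}$.*

*Proof:* Fix a separated pool, and set

$$f(\sigma)=\sum_j(1-d(\sigma,\rho_j))^k,\qquad d_*(\sigma)=\min_jd(\sigma,\rho_j).$$

The terms with $d(\sigma,\rho_j)\ge0.4$ total at most $r(0.6)^k\le\sqrt{r/m}\le n^{-0.7}$.

Let $J$ index the other terms. We bound $|J|$ by the argument behind the Johnson bound of coding theory. For $j\in J$ we have $\langle\mathbf p_\sigma,\mathbf p_{\rho_j}\rangle>0.2N$. Cauchy–Schwarz and separation give

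$$(0.2|J|)^2\le\frac1N\Big\|\sum_{j\in J}\mathbf p_{\rho_j}\Big\|^2\le|J|+2\eta|J|^2.$$

Hence $|J|\le26$ for large $n$. By the triangle inequality, every pool member other than a nearest one is at distance at least $0.24$ from $\sigma$. Each of these contributes at most $0.76^k\le m^{-0.27}\le n^{-1/3}$. Therefore, for every $\sigma$,

$$f(\sigma)=(1-d_*(\sigma))^k+O(n^{-1/3}).$$

Now condition on the sample counts, with $M\ge m/3$, but not on the labels. Then $(M/r)\hat f(\sigma)\sim\mathrm{Bin}(M,f(\sigma)/r)$, and $f(\sigma)\le2$. The Chernoff bound gives

$$\mathbb P\big(|\hat f(\sigma)-f(\sigma)|>n^{-1/6}\big)\le2e^{-\Omega(n^{-1/3}M/r)}\le2e^{-\Omega(n^{1.06})}.$$

This is $o(1/n!)$. So w.h.p., simultaneously for all $\sigma\in\mathcal S_n$,

$$\hat f(\sigma)=(1-d_*(\sigma))^k+O(n^{-1/6}).\tag{7}$$

As long as one of the promised candidates remains, (7) shows that the selected $\sigma$ has $\hat f(\sigma)\ge1-n^{-\Omega(1)}$. Since $(1-d_*)^k\le1-d_*$, it follows that $d_*(\sigma)\le n^{-\Omega(1)}$, with the same bound in every round. By separation, selecting $\sigma$ deletes all candidates this close to the same pool member, and none this close to another. The $r$ rounds thus find each member once. ∎

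Let $\Lambda_u$ be the set of $j$ for which $\rho_j$ agrees with every sample of $u$. Let $\tilde\Lambda_u$ be the set of minimizers in step 5, indexed as in Lemma 6.

**Lemma 7** (Classification). *Under the hypotheses of Lemma 6, with each list computed from its own half, w.h.p. $z_u\in\tilde\Lambda_u\subseteq\Lambda_u$ for every user $u$.*

*Proof:* Condition on a separated pool, on the labels, and on selections from the half not containing $u$ that have accuracy $\delta$, where $\eta\le\delta=n^{-\Omega(1)}$. The pairs sampled by $u$ are independent of all these.

Fix $l\ne j=z_u$. Let $\Delta_{jl}$ be the set of pairs on which $\rho_j$ and $\rho_l$ disagree. Let $K$ be the set of pairs on which $\tilde\rho_j$ differs from $\rho_j$ or $\tilde\rho_l$ differs from $\rho_l$. Let $V$ and $V'$ count the samples of $u$ in $K$ and in $\Delta_{jl}\setminus K$. They are independent Poisson variables, with means

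$$\nu\le2\delta\lambda,\qquad(\tfrac12-3\delta)\lambda\le\nu'\le\lambda.$$

If $V=0$, then $\tilde\rho_j$ contradicts no sample, and $\tilde\rho_l$ ties with it only if $l\in\Lambda_u$. If $V'>V$, then $\tilde\rho_l$ contradicts more samples than $\tilde\rho_j$. It therefore suffices to exclude the event $\{V\ge1,\ V'\le V\}$ for all $(u,l)$.

For $\lambda\le10L$, use $\mathbb P(V'\le t)\le e^{-\nu'}(1+\lambda)^t$. The event has probability at most

$$e^{-\nu'}\sum_{t\ge1}\frac{\nu^t(1+\lambda)^t}{t!}=e^{-\nu'}\big(e^{\nu(1+\lambda)}-1\big)=o(e^{-\lambda/2}).$$

The sum over $(u,l)$ is $o(A)=o(1)$.

For $\lambda>10L$, the probability is at most $\mathbb E2^{V-V'}=e^{\nu-\nu'/2}\le e^{-\lambda/5}\le e^{-2L}$. The sum is again $o(1)$. ∎

*Proof of Theorem 1:* In the dense case, Lemmas 3 and 4 give $P_{\rm succ}\ge\mathbb Ee^{-B}-o(1)\ge F(s)-o(1)$.

In the sparse case, assume (6). The default list contains the pool, so Lemma 6 applies, and w.h.p. step 4 pairs the selections correctly. Lemma 7 and the tie-breaking rule give

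$$P_{\rm succ}\ge\mathbb E\Big[\mathbb 1_{\mathcal G}\prod_u|\Lambda_u|^{-1}\Big]-o(1).$$

Given $(\rho,z)$, both $\mathbb 1_{\mathcal G}$ and the product are increasing functions of the independent indicators that record which (user, pair) combinations were sampled. By Harris's inequality [13], such functions are nonnegatively correlated.

For integers $t\ge1$ we have $1/t\ge1-(t-1)/2$. For a separated pool, $\mathbb E[|\Lambda_u|-1\mid\rho,z]\le(r-1)e^{-\lambda(1/2-\eta)}$. Independence across users gives

$$\mathbb E\Big[\prod_u|\Lambda_u|^{-1}\,\Big|\,\rho,z\Big]\ge(1-Ae^{\lambda\eta}/m)^m=e^{-A}-o(1).$$

In the last step, either $\lambda\le10L$ and $e^{\lambda\eta}\to1$, or $\lambda>10L$ and $Ae^{\lambda\eta}\to0$. Hence $P_{\rm succ}\ge e^{-A}\,\mathbb P(\mathcal G)-o(1)$, and Lemma 3 completes the proof. ∎

### B. Proof of Theorem 2

Case (a) uses only the dense branch, which runs in polynomial time. For case (b), the proof above shows that it suffices to verify the hypothesis of Lemma 6 under (6). Here $q$ is bounded, and implicit constants may depend on $\epsilon$ and $C$.

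A word from cluster $j$ has mean $\phi_j=\bigotimes_i(\sqrt q\,\theta_j|_{I_i})$. By the AM–GM inequality, $\|\phi_j\|\le1$. Let $\Phi$ be the matrix with columns $\phi_j$.

**Lemma 8** (Near-orthogonality). *W.h.p., $\|\Phi^\top\Phi-I\|\le n^{-\Omega(1)}$.*

*Proof:* We first show that

$$\|\mathbb E\phi_j\phi_j^\top\|=O(n^{-q}).\tag{8}$$

An entry is indexed by two tuples $(a_1,\dots,a_q)$ and $(a_{q+1},\dots,a_{2q})$ in $I_1\times\dots\times I_q$. Since $b_\rho(a)=\sum_c\operatorname{sgn}(\rho(c)-\rho(a))$, the entry equals

$$q^q(n/\beta)^{2q}\ \mathbb E\prod_{h=1}^{2q}\operatorname{sgn}\big(\rho_j(c_h)-\rho_j(a_h)\big),$$

where the $c_h$ are independent uniform items. The prefactor is $O(n^{-q})$. If some set $\{a_h,c_h\}$ is disjoint from all the others, exchanging the ranks of $a_h$ and $c_h$ shows that the expectation over $\rho_j$ is zero.

Suppose the tuples differ in $t$ places. Then $2t$ of the singletons $\{a_h\}$ are isolated, meaning disjoint from the rest. Add the $c_h$ to their sets one at a time. An addition can end an isolation only if it repeats an item already present, which has conditional probability at most $4q/n$. Each addition ends at most two isolations. So all isolations end with probability $O(n^{-t})$, and the entry is $O(n^{-q-t})$.

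Each row has $O(n^t)$ such entries. All absolute row sums are therefore $O(n^{-q})$, which proves (8).

Put $\kappa=rn^{-q}\le n^{-\alpha}$. We apply (5) three times.

First, $\|\Phi\|^2=\|\sum_j\phi_j\phi_j^\top\|=O(\kappa+L)=O(L)$ w.h.p.

Second, Lemma 2 applied to the blocks gives $|\langle\phi_j,\phi_l\rangle|=O(\eta)$ for all $j\ne l$ w.h.p. Conditioning on $\phi_l$ and using (8), we find that w.h.p., for all $l$,

$$\sum_{j\ne l}\langle\phi_j,\phi_l\rangle^2\le R,\qquad R=O(\kappa+\eta^2L).$$

Third, let $J,J'\subseteq[r]$ be disjoint, and condition on the submatrix $\Phi_J$. The vectors $h_l=\Phi_J^\top\phi_l$, $l\in J'$, are independent, and $\|h_l\|^2\le R$ on the preceding event. Outside a further event of probability $e^{-10L}$,

$$\|\Phi_J^\top\Phi_{J'}\|^2=\Big\|\sum_{l\in J'}h_lh_l^\top\Big\|=O(\kappa\|\Phi_J\|^2+RL)\le n^{-\Omega(1)}.$$

Now halve $[r]$ recursively, and apply this bound to the fewer than $r$ pairs of sibling sets. The off-diagonal part of $\Phi^\top\Phi$ is a sum of $O(L)$ block-diagonal matrices, one for each level. Each block has norm $\|\Phi_J^\top\Phi_{J'}\|$ for a sibling pair. The diagonal entries of $\Phi^\top\Phi$ are $1+O(\eta)$ by Lemma 2. ∎

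**Lemma 9** (Moment estimates). *In case (b), under (6), w.h.p. there is an orthonormal basis $o_1,\dots,o_r$ of $\mathbb R^r$ such that $\max_j\|Qo_j-\phi_j\|\le n^{-\Omega(1)}$ and all three $r\times r^2$ flattenings of $\mathcal E=\hat{\mathcal T}-\sum_jo_j^{\otimes3}$ have norm at most $n^{-\Omega(1)}$.*

*Proof:* We first check that

$$\max\{r^4,\ r^2n^q,\ rn^{3q/2}\}=O(sn^{-\alpha}).\tag{9}$$

The hypothesis and $s\ge N$ give $r^4=O(s^{1-\epsilon/5})=O(sn^{-4\alpha})$. If $q=1$, the other two bounds follow from $s\ge rN$ and $r\le n^{1-\alpha}$. If $q\ge2$, minimality of $q$ gives $n^{q/2}\le n^{q-1}\le rn^\alpha$, so the maximum is at most $r^4n^{3\alpha}$. This proves (9).

Condition on the pool, the labels and the sample counts. W.h.p. $T=\Omega(s)$. By the Chernoff bound and (6), w.h.p. the fraction of groups from cluster $j$ is $w_j/r$ with $w_j=1+O(n^{-1/2})$ for all $j$. Put $D=\operatorname{diag}(w_j)$. The words are now independent, and (3) gives

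$$\mathbb E\xi\xi^\top\preceq O(1)\,I,\qquad\|\xi\|^2=O(n^q).$$

*Second moment.* We have $\mathbb E\hat\Sigma=\Phi D\Phi^\top$. Apply (4) with $v=O(r^2n^q/s)$ and $R=O(rn^q/s)$. By (9), $\|\hat\Sigma-\Phi D\Phi^\top\|\le n^{-\Omega(1)}$. Since $\Phi D\Phi^\top$ has rank at most $r$, the same bound holds for $\|(I-QQ^\top)\hat\Sigma\|$. By Lemma 8, the $r$ singular values of $D\Phi^\top$ are $1+o(1)$. Hence

$$\|(I-QQ^\top)\Phi\|\le n^{-\Omega(1)}.$$

The square matrix $\Psi=Q^\top\Phi$ therefore satisfies $\|\Psi^\top\Psi-I\|\le n^{-\Omega(1)}$, so it is within $n^{-\Omega(1)}$ of its orthogonal polar factor. The columns $o_j$ of that factor satisfy the first claim.

*Third moment.* The words $\xi_3,\xi_4,\xi_5$ are independent of $Q$. Given $Q$, their projections have second-moment matrices at most $O(1)I_r$, and so mean squared norm $O(r)$. For each flattening of $\hat{\mathcal T}$, inequality (4) thus applies with $v=O(r^4/s)$ and $R=O(rn^{3q/2}/s)$. By (9), the deviation from the mean is at most $n^{-\Omega(1)}$.

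The mean of each flattening is $\Psi DP^\top(\Psi\otimes\Psi)^\top$, where $P$ is the isometry $e_j\mapsto e_j\otimes e_j$. Replacing $D$ by $I$ and $\Psi$ by its polar factor changes this by at most $n^{-\Omega(1)}$ in norm. The result is the flattening of $\sum_jo_j^{\otimes3}$. ∎

*Proof of Theorem 2:* Condition on the conclusion of Lemma 9, and let $\zeta=n^{-\Omega(1)}$ bound the flattenings of $\mathcal E$. We have

$$\hat{\mathcal T}(g,\cdot,\cdot)=\sum_j\langle g,o_j\rangle o_jo_j^\top+\sum_ig_i\mathcal E_i,$$

where the slices $\mathcal E_i$ satisfy $\|\sum\mathcal E_i\mathcal E_i^\top\|\le\zeta^2$ and $\|\sum\mathcal E_i^\top\mathcal E_i\|\le\zeta^2$. Under these conditions, [12, Theorem 1.5] gives

$$\mathbb P\Big(\Big\|\sum_ig_i\mathcal E_i\Big\|>L\zeta\Big)\le2re^{-L^2/2}.$$

So w.h.p. the error is at most $L\zeta$ in all $r^2n$ trials.

The coefficients $\langle g,o_j\rangle$ are independent standard normals. Fix $j$ and put $t=\sqrt{2\log(2r)}$. With probability at least $1/2$, all the other coefficients are at most $t$. The $j$th exceeds $t+1$ with probability $\Omega(e^{-(t+2)^2/2})=\Omega(r^{-2})$. Hence w.h.p. every $j$ has a trial in which its coefficient leads by at least $1$.

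In that trial, the Davis–Kahan perturbation bound places $v$ within $n^{-\Omega(1)}$ of $\pm o_j$. So $Qv$ is within $n^{-\Omega(1)}$ of $\pm\phi_j$. Each reshaping of $\phi_j$ has rank one, with singular value $1+O(\eta)$ and left singular vector $(1+O(\eta))\sqrt q\,\theta_j|_{I_i}$. Applying the perturbation bound again, one of the sign choices produces a vector $y$ with $\|y-\theta_j\|\le\tau=n^{-\Omega(1)}$.

At most $\tau n$ coordinates of $y-\theta_j$ exceed $\sqrt{\tau/n}$ in absolute value. Consecutive values of $\theta_j$ differ by $2/\beta\ge2n^{-3/2}$. Two of the remaining items can therefore be misordered only if their ranks differ by at most $n\sqrt\tau$. Sorting $y$ thus gives a candidate within distance $O(\sqrt\tau)$ of $\rho_j$, as Lemma 6 requires.

The words have dimension at most $n^q\le rn^2$, and there are at most $2^qr^2n$ candidates. Inverse-polynomial precision suffices for all singular vectors. The running time is therefore polynomial. ∎

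### C. Proof of Theorem 3 and Corollary 1

We bound the success probability by counting equally likely explanations of the data. Let $W$ be the number of profiles that agree with all samples and contain the same number of distinct rankings as the true profile.

**Lemma 10.** *Every algorithm has $P_{\rm succ}\le\mathbb E[1/W]+o(1)$.*

*Proof:* Conditioning the pool members to be distinct changes the model by at most $r^2/n!=o(1)$ in total variation. A given profile with $t$ distinct rankings then has prior probability

$$r^{-m}\prod_{i=0}^{t-1}\frac{r-i}{n!-i},$$

which depends only on $t$. So even if $t$ is revealed, the posterior is uniform on $W$ profiles. ∎

*Proof of Theorem 3:* Fix a maximum family of disjoint gaps in each nonempty cluster. Reversing any of these gaps preserves consistency with the samples. For a separated pool it also keeps the rankings distinct. Thus $W\ge2^Y$ w.h.p., and Lemmas 3 and 10 give $P_{\rm succ}\le\mathbb Ee^{-B}+o(1)$. This proves the theorem when $A\to0$ or $\mathbb Ee^{-B}\to0$. We may now assume that $\mathbb Ee^{-B}$ is bounded away from zero.

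Suppose that $A$ tends to a finite positive limit. Then $\lambda=2\log(mr)+O(1)$, and Lemma 5 gives $m/r\ge n^{1.4}$. Condition on a separated pool and on labels with all $U_j\ge m/(2r)$. Both hold w.h.p.

For a user $u$ with label $j$, and for $l\ne j$, let $E_{ul}$ be the event that $u$ has no sample in $\Delta_{jl}\setminus H_j$. Call $u$ *ambiguous* if some $E_{ul}$ occurs, and let $X$ be the number of ambiguous users. For distinct $j,l,l'$,

$$|\Delta_{jl}\cup\Delta_{jl'}|=\tfrac12\big(|\Delta_{jl}|+|\Delta_{jl'}|+|\Delta_{ll'}|\big)=\big(\tfrac34+O(\eta)\big)N.$$

Since $|H_j|/N=2/n$ and $\lambda\eta\to0$, it follows that

$$\mathbb P(E_{ul})=(1+o(1))e^{-\lambda/2},\qquad\mathbb P(E_{ul}\cap E_{ul'})=(1+o(1))e^{-3\lambda/4}.$$

Also $re^{-\lambda/4}=O(\sqrt{r/m})\to0$. By the Bonferroni inequalities, each user is ambiguous with probability $(2+o(1))A/m$. Users are independent, so $\mathbb E2^{-X}=e^{-A}+o(1)$.

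The variable $Y$ depends only on each user's samples inside $H_{z_u}$, while $X$ depends only on those outside it. Hence $X$ and $Y$ are independent under our conditioning.

Given $E_{ul}$, user $u$ has a sample in $H_{z_u}\cup H_l$ with probability at most $4\lambda/n$. Summing over $(u,l)$ gives $O(A\lambda/n)=o(1)$. So w.h.p. each ambiguous user has an alternative label $l$ such that her samples agree with $\rho_l$, even after any disjoint adjacent pairs of $\rho_l$ are reversed. By Markov's inequality, w.h.p. $X<m/(2r)$ as well, so every cluster contains an unambiguous user.

On these events, move any subset of the ambiguous users to their alternative labels, and reverse any subset of the chosen gaps. Every resulting profile is consistent with the samples and has $r$ distinct rankings. The profiles are all different: the unambiguous users reveal which gaps were reversed, and separation reveals which users moved. Thus $W\ge2^{X+Y}$ w.h.p. Lemmas 3 and 10 give

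$$P_{\rm succ}\le\mathbb E2^{-X-Y}+o(1)\le e^{-A}\,\mathbb Ee^{-B}+o(1).$$

Finally, suppose $A\to\infty$. For any constant $a>0$, increase $s$ until $A=a$. This decreases neither $\mathbb Ee^{-B}$ nor the optimal success probability. The previous case gives $P_{\rm succ}\le e^{-a}+o(1)$, and $a$ is arbitrary. ∎

*Proof of Corollary 1:* By the Chernoff bound, w.h.p. $U_j=(1+O(L^{-3/2}))m/r$ for all $j$. If $s/(rN)\le3L$, this gives $B=(1+o(1))\frac{rn}2e^{-s/(rN)}$. Otherwise both $B$ and $\frac{rn}2e^{-s/(rN)}$ are $o(1)$. Theorems 1 and 3 now give the formula. The threshold follows by substituting $s=(1\pm\epsilon)s^*$. ∎

### D. Proof of Theorem 4

The fixed pairs are disjoint, so the fingerprints of the pool members are independent uniform bit strings. They are distinct except with probability $r^22^{-3L}=o(1)$. The first $\lceil rL\rceil$ users include every label except with probability $re^{-L}=o(1)$. On these events Algorithm 3 is correct.

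Step 2 costs $O(rL^2)=O(rn)$ queries, and step 4 costs at most $rn\lceil\log_2n\rceil$. In step 3, a user needs more than $t$ queries only if another pool member shares her first $t$ bits. This has probability at most $r2^{-t}$. The positive part of her excess over $\lceil\log_2r\rceil$ therefore has mean at most $2$. Markov's inequality, applied to the total excess, gives the upper bound.

For the converse, it suffices to consider deterministic algorithms. With $s$ queries, such an algorithm has at most $2^s$ possible outputs. W.h.p. the true profile has $r$ distinct rankings. Each such profile has probability

$$r!\,r^{-m}(n!)^{-r}\le2^{-s_{\rm act}+O(rn)}.$$

Hence $P_{\rm succ}\le2^{s-s_{\rm act}+O(rn)}+o(1)$. ∎

## V. Conclusion

We determined the asymptotically optimal probability of recovering all users' rankings from random comparisons, together with the sharp thresholds for random and active sampling. The results on success probability hold for all $m$ and $r\ge2$ with $\log(mr)=n^{o(1)}$.

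The polynomial-time guarantee covers less. For polynomially related parameters, and up to factors $n^{o(1)}$, it leaves out the region where $r\ge n^{2/3}$ and $rn^{3/2}\le m\le r^4$. There our algorithm reaches the threshold by exhaustive search, and we do not know whether an efficient algorithm can.
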